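\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\N}{\mathcal N}
\newcommand{\Ls}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{On Almost UMVUEs in the Nile Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Fisher's Nile problem no nonconstant statistic is a UMVUE. We determine by how much a statistic must fail. Its \emph{loss} is the supremum, over the parameter, of the fraction of its variance that can be removed without changing its expectation function. For a sample of size $n$, consider the nonconstant statistics bounded by a multiple of $(1+\overline X+\overline Y)^\sigma$. The infimum of their losses is within absolute constant factors of $\min\{1/(2n),\,n/(2\sigma)\}$, and is asymptotic to it as $n\to\infty$, uniformly in $\sigma\ge0$.

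Thus Fisher's loss of half an observation is asymptotically unavoidable up to degree $n^2$, while explicit statistics of higher degree are arbitrarily close to being UMVUEs. The loss can also be made arbitrarily small for samples from $N(\theta,c^2\theta^2)$. For the bivariate normal correlation model and each fixed $n$, it is bounded away from zero over all nonconstant statistics with finite variance.
\end{abstract}

\tableofcontents

\section{Introduction}

The Nile problem, in the form given by Fisher \cite{F}, concerns independent exponential variables $X_1,\dots,X_n$ with mean $1/\theta$ and $Y_1,\dots,Y_n$ with mean $\theta$. The sums $U=\sum X_i$ and $V=\sum Y_i$ are minimal sufficient and have density
\begin{equation}\label{nile}
\Gamma(n)^{-2}(uv)^{n-1}e^{-\theta u-v/\theta},\qquad u,v>0,\quad\theta>0 .
\end{equation}
The product $UV$ is ancillary, so the Lehmann--Scheff\'e theorem does not apply.

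Kagan and Malinovsky \cite{KM} used the ancillary to show that a statistic satisfying certain moment and measurability conditions is not a uniformly minimum variance unbiased estimator (UMVUE). They call this the statistical method. By the analytical method of Wijsman \cite{W}, Kagan and Palamodov \cite{KP} and Unni \cite{U}, they also conclude that only constants are UMVUEs in \eqref{nile}. They reach the same conclusion for $N(\theta,c^2\theta^2)$ with $c$ known, and for the standard bivariate normal law with unknown correlation.

These results say that every nonconstant statistic is improved, at some $\theta$, by another one with the same expectation. They give no lower bound on the improvement. Neither does the related criterion that a UMVUE must have constant conditional variance given an ancillary; see \cite{KM} and Mandel \cite{M}. The natural benchmark is the locally minimal variance studied by Barankin \cite{B} and Stein \cite{S}.

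Classical theory suggests how large the improvement should be. Fisher \cite{F} found that the maximum likelihood estimator in \eqref{nile} retains the fraction $2n/(2n+1)$ of the information, so that about half an observation is lost. The squared curvature of Efron \cite{E} equals $1/2$, and second order theory accordingly predicts a relative excess variance of $1/(2n)$. Equivariant and asymptotically optimal estimators for \eqref{nile} are studied by Kariya \cite{K} and Withers \cite{Wi}. However, second order theory deals with a fixed estimand and regular sequences of estimators. The nonexistence theorem deals with all statistics at a fixed $n$, and we know of no earlier quantitative version of it.

We show that the predicted value $1/(2n)$ is asymptotically the exact bound for all statistics of degree at most $n^2$ in $(U,V)$. For degree $\sigma>n^2$ it must be replaced with $n/(2\sigma)$ (Theorem~\ref{main}). The latter rate is achieved by
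\begin{equation}\label{gs}
g_s=V^s\exp\Big(-\frac{UV}{2s+7n/3}\Big)
\end{equation}
with $s=\sigma$ (Theorem~\ref{upper}). Hence, for every $n$, the nonexistence theorem cannot be strengthened to a positive gap valid for all statistics. The statistics \eqref{gs} estimate very high powers of $\theta$; they serve to mark this limit and are not proposed for practical use.

Section~\ref{related} shows that the three models of \cite{KM} differ in this respect. There is no gap for $N(\theta,c^2\theta^2)$, but there is one for the correlation model.

\section{Zero-Mean Statistics, Loss and Degree}

All statistics are assumed to have finite second moments for every $\theta$. Let $\N$ be the space of statistics with expectation identically zero. For a nonconstant real statistic $g$ put
\[
Q_\theta(g)=\inf_{Z\in\N}\Var_\theta(g-Z),\qquad
\Ls_\theta(g)=1-\frac{Q_\theta(g)}{\Var_\theta g},\qquad
\Ls(g)=\sup_\theta\Ls_\theta(g).
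\]
We call $\Ls(g)$ the \emph{loss} of $g$. It vanishes exactly when $g$ is a UMVUE. The inequality $\Ls(g)\le\varepsilon$ means that every competitor has variance at least $(1-\varepsilon)\Var_\theta g$ at every $\theta$.

Both $Q_\theta$ and $\Var_\theta$ are squared norms of orthogonal projections in $L^2(P_\theta)$, and as such they extend to complex statistics. Moreover,
\begin{equation}\label{dist}
\Ls_\theta(g)\Var_\theta g=\min\big\{E_\theta|g-f|^2:\ f\perp\N\text{ in }L^2(P_\theta)\big\}.
\end{equation}
Conditioning $g$ on a sufficient statistic preserves $Q_\theta(g)$ and does not increase the variance. If the result is constant, then $\Ls_\theta(g)=1$. For lower bounds we may therefore assume that $g$ is a function of the sufficient statistic.

In the Nile problem, say that $g$ has \emph{degree at most} $\sigma$ if $|g|\le C(1+U+V)^\sigma$ for some $C$. This property survives conditioning on $(U,V)$. Let $\Delta_n(\sigma)$ be the infimum of $\Ls(g)$ over all such nonconstant $g$, and put
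\[
d_n(\sigma)=\min\Big\{\frac1{2n},\ \frac n{2\sigma}\Big\},\qquad d_n(0)=\frac1{2n}.
\]

\begin{thm}\label{main}
There are positive numbers $c_n$ and $C_n$, both tending to $1$ as $n\to\infty$, such that
\[
c_n\,d_n(\sigma)\le\Delta_n(\sigma)\le C_n\,d_n(\sigma)\qquad\text{for all }n\ge1,\ \sigma\ge0 .
\]
\end{thm}

The proof is completed at the end of Section~\ref{lower}. We use the variables
\[
t=\log\theta,\qquad z=\tfrac12\log(V/U),\qquad x=2\sqrt{UV},
\]
in which $\theta U+V/\theta=x\cosh(z-t)$. For the Nile problem, subscripts of $P,E,\Var,Q,\Ls$ will refer to $t$, and no subscript means $t=0$. Translations of $z$ preserve $\N$. The score $S_t=Ve^{-t}-Ue^t$ has variance $2n$ and is orthogonal to $\N$ under $P_t$.

\medskip\noindent
{\bf Example 1.} Let $g=\tanh(\varepsilon z)$. The logarithm of $dg/dz$ is $2\varepsilon$-Lipschitz, and the law of $z-t$ under $P_t$ is fixed and has exponential tails. Hence, as $\varepsilon\to0$,
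\[
\varepsilon^{-1}\cosh^2(\varepsilon t)\,(g-\tanh\varepsilon t)-(z-t)\to0\quad\text{in }L^2(P_t),\text{ uniformly in }t .
\]
Now $1-\Ls_t(g)$ is at least the squared correlation of $g$ and $S_t$. Also $\operatorname{Cov}_t(z,S_t)=1$ and $\Var_tz=\frac12\sum_{j\ge n}j^{-2}<1/(2n-1)$. It follows that
\begin{equation}\label{ex}
\Delta_n(\sigma)\le\Delta_n(0)<1/(2n).
\end{equation}

\section{Analytical Construction of Almost UMVUEs}

The statistic \eqref{gs} has degree at most $s$ and is unbiased for a multiple of $\theta^s$. We approximate it by a superposition of likelihood ratios at complex values of $\theta$ near $2$, where they cease to be square integrable. This is the usual wave packet construction of approximate eigenfunctions.

\begin{thm}\label{upper}
As $s\to\infty$, uniformly in $1\le n\le\sqrt s$,
\[
\Ls(g_s)\le\big(e\,(1-1/n)^{n-1}+o(1)\big)\,\frac n{2s}\qquad(\text{with }0^0=1).
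\]
\end{thm}

\begin{proof}
Limits are taken along an arbitrary sequence with $s\to\infty$ and $n^2\le s$. By equivariance, $\Ls_t(g_s)$ does not depend on $t$, so take $t=0$.

The map $\theta\mapsto L_\theta=e^{(1-\theta)u+(1-1/\theta)v}\in L^2(P)$ is holomorphic on the convex domain
\[
\Omega=\{\re\theta>1/2,\ \re(1/\theta)>1/2\}.
\]
We have $L_\theta\perp\N$ for real $\theta\in\Omega$, and hence for all $\theta\in\Omega$. Put
\[
m=2s+\frac n3,\qquad\theta(v)=1+\frac v{m+2n},\qquad\theta_0=\theta(m),\qquad
\beta=\frac1{\theta_0}=\frac12+\frac n{2(m+n)} .
\]

\emph{Step 1: expansion in $u$.} Let $\mathcal H$ be the $L^2$ space of the law of $U$. For $\re\theta>1/2$ set
\[
\ell(\theta)=\frac{(\theta+\theta_0-1)^n}{(2\theta_0-1)^{n/2}}\,e^{(1-\theta)u}\in\mathcal H,\qquad
\omega(\theta)=\frac{\theta-\theta_0}{\theta+\theta_0-1}.
\]
The condition $\re\theta>1/2$ is equivalent to $|\omega|<1$. The inner product of $\ell(\theta)$ and $\ell(\theta')$ is $(1-\omega\overline{\omega'})^{-n}$. Therefore $\ell=\sum_j\binom{n+j-1}j^{1/2}\omega^je_j$ with orthonormal $e_j$, and comparison of coefficients gives
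\begin{equation}\label{ell}
\|\ell-e_0-\sqrt n\,\omega e_1\|\le n|\omega|^2\|\ell\|.
\end{equation}

\emph{Step 2: the profile in $v$.} Let $\Phi$ be the positive multiple of
\[
v^s(v+2m+2n)^{-n}e^{-(1-\beta)v}\one_{\{v>0\}}
\]
with unit norm in $L^2(\mathbb R)$. Then $g_s$ is a constant multiple of $e^{(1-\beta)v}G(v)$, where $G(v)=\Phi(v)\ell(\theta(v))$ for $v>0$ and $G(v)=0$ otherwise. Direct differentiation gives
\[
(\log\Phi)'(m)=-\frac n{6m}-\frac n{3m+2n}+\frac n{2(m+n)}=O(1/m),\qquad
-\frac s{v^2}\le(\log\Phi)''\le-\frac{s-n}{v^2}.
\]
Write $v=m+\sqrt m\,\xi$ and $\phi(\xi)=m^{1/4}\Phi(v)$. Then $\phi\to(2\pi)^{-1/4}e^{-\xi^2/4}$ and $\phi'/\phi\to-\xi/2$ locally uniformly. The functions $\phi$ and $(m/v)^2\phi$ are log-concave with this same limit, so both are eventually at most $Ce^{-3|\xi|}$. Also $|(\log\phi)'|\le1+|\xi|m/v$ and $|(\log\phi)''|\le(m/v)^2$. Consequently
\begin{equation}\label{dom}
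|\phi|+|\phi'|+|\phi''|\le Ce^{-2|\xi|},\qquad\|\Phi''\|=O(1/m).
\end{equation}

Next, $\omega_v=\omega(\theta(v))=(v-m)/(v+2m+2n)$ satisfies $\sqrt m\,|\omega_v|\le|\xi|$ and $\sqrt m\,\omega_v\to\xi/3$. Since $n\le\sqrt m$,
\[
\|\ell(\theta(v))\|^2=\Big(1+\frac{(\theta(v)-\theta_0)^2}{(2\theta(v)-1)(2\theta_0-1)}\Big)^n\le(1+\xi^2/m)^n\le e^{|\xi|}.
\]
By \eqref{ell} and \eqref{dom}, in the norm of $L^2(\mathbb R;\mathcal H)$,
\begin{equation}\label{G}
G=\Phi e_0+\sqrt n\,\omega_v\Phi e_1+O(n/m).
\end{equation}

\emph{Step 3: a nearby function orthogonal to $\N$.} For $|\eta|\le\eta_0=1/(2\sqrt n)$ let $\theta_\eta=1/(\beta-i\eta)$. Then
\[
\omega(\theta_\eta)=\frac{i\eta}{\gamma-i(1-\beta)\eta},\qquad\gamma=\beta(2-\beta)\ge\frac34,\qquad\gamma\to\frac34 .
\]
Thus $|\omega(\theta_\eta)|^2\le4/(9n)$, so that $\theta_\eta\in\Omega$ and $\|\ell(\theta_\eta)\|^2\le2$. With $\widehat\Phi(\eta)=\int\Phi(v)e^{-i\eta v}dv$, define
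\[
F(v)=\frac1{2\pi}\int_{-\eta_0}^{\eta_0}\widehat\Phi(\eta)\,e^{i\eta v}\,\ell(\theta_\eta)\,d\eta .
\]
The function $e^{(1-\beta)v}F(v)$ is a superposition of the $L_{\theta_\eta}$, so it is orthogonal to $\N$. For all real $\eta$,
\[
\big\|\ell(\theta_\eta)\one_{\{|\eta|\le\eta_0\}}-e_0-\sqrt n\,(i\eta/\gamma)e_1\big\|\le Cn\eta^2 .
\]
This follows from \eqref{ell} if $|\eta|\le\eta_0$, and from $n\eta^2\ge1/4$ otherwise. By Plancherel's theorem and \eqref{dom},
\[
F=\Phi e_0+\sqrt n\,\gamma^{-1}\Phi'e_1+O(n/m).
\]
Now $\sqrt m\,\big(\omega_v-\Phi'/(\gamma\Phi)\big)\to\xi/3+2\xi/3=\xi$, and $\phi^2$ tends to the standard normal density. Comparison with \eqref{G} and dominated convergence give
\begin{equation}\label{GF}
\|G-F\|^2=(1+o(1))\,n/m .
\end{equation}

\emph{Step 4: return to $L^2(P)$.} The squared $L^2(P)$ norm of $e^{(1-\beta)v}G(v)$ is $\int_0^\infty\|G(v)\|^2W(v)\,dv$, where $W(v)=v^{n-1}e^{-nv/(m+n)}/\Gamma(n)$. The same formula holds for $G-F$. We have $W(m+\sqrt m\,\xi)/W(m)\to1$ for fixed $\xi$, and
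\[
\frac{\sup W}{W(m)}=e\Big(1-\frac1n\Big)^{n-1}\Big(1+\frac nm\Big)^{n-1}e^{-n^2/(m+n)}
=e\Big(1-\frac1n\Big)^{n-1}+o(1).
\]
Since $\|\ell\|\ge1$, Fatou's lemma gives $\int\|G\|^2W\ge(1-o(1))W(m)$. The range $v\le m/2$ contributes $o(W(m))$ to this integral, and $P(V>m/2)\le2n/m\to0$. By the Cauchy--Schwarz inequality, $(Eg_s)^2=o(Eg_s^2)$. Hence \eqref{dist} yields
\[
\Ls(g_s)\le(1+o(1))\,\|G-F\|^2\,\frac{\sup W}{W(m)},
\]
and \eqref{GF} finishes the proof.
\end{proof}

\section{Statistical Method and the Lower Bound}\label{lower}

As in \cite{KM}, the source of the loss is that the conditional variance of a statistic varies with the ancillary. We first turn this into an explicit competitor for complex statistics of the form $e^{sz}h(x)$, $s\in\mathbb C$, which we call \emph{equivariant of order} $s$. We then remove the equivariance.

\begin{lem}\label{equi}
There are positive numbers $c_n\to1$ such that every equivariant statistic $f$ of order $s$, with $a=\re s>0$, satisfies $Q(f)\le(1-c_nd_n(a))\Var f$.
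\end{lem}

\begin{proof}
Put $s=a+i\tau$, $\nu=2a$ and $y=\log x$. Here and in the Appendix, primes denote derivatives in $y$, and integrals without a differential are over $y\in\mathbb R$. We write $F^{[j]}$ for the $j$-fold integral of $F$ from $-\infty$.

The density of $(y,z)$ is $\frac12\kappa e^{-x\cosh(z-t)}$, where $\kappa$ is a constant multiple of $x^{2n}$. The Bessel function $K_s=\frac12\int_{\mathbb R}e^{sz-x\cosh z}dz$ satisfies $K_s''=(x^2+s^2)K_s$. Let $\mu$ and $\mu_2$ be the mean and variance of $z$ under the density proportional to $e^{\nu z-x\cosh z}$. Set
\begin{gather*}
K=K_s,\qquad k=|K|^2,\qquad H=K_\nu,\qquad w=\kappa/H,\qquad J=\int wk,\\
r=\big(x^2+(\nu-1)_+^2\big)^{1/2},\qquad\psi=rw,\qquad D=(\partial_y^2-x^2-s^2)\big(\psi^{[1]}\overline K\big).
\end{gather*}
As $x\to0$, we have $K,K'=O(x^{-a})$, $w=O(x^{2n+\nu})$ and $\mu=O(|y|)$, and differentiation in $s$ costs a factor $|y|$. As $x\to\infty$, both $K$ and $1/w$ behave like $e^{-x}$ up to powers of $x$. Thus the integrals below converge, and integrations by parts produce no boundary terms.

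Consider the statistics
\[
f_0=e^{sz}\,\overline K/H,\qquad f_1=e^{sz}(z-\mu)D/\kappa .
\]
Both have finite second moments for all $t$. They are orthogonal under $P$, by the definition of $\mu$. The Bessel equation gives $\int DK=0$, and therefore
\begin{gather*}
E_tf_0=Je^{st},\qquad E|f_0|^2=J,\qquad E_tf_1=Ne^{st},\qquad E|f_1|^2=B,\\
\text{where}\quad N=\int D\,(\partial_sK-\mu K),\qquad B=\int\mu_2|D|^2/w .
\end{gather*}
The Appendix shows that $N\ne0$, so $B>0$. Put $L=|N|^2/(JB)$. Then
\[
\delta=\frac{f_0+\overline Nf_1/B}{J(1+L)}
\]
is unbiased for $e^{st}$, and $\Var\delta=1/(J(1+L))-1$. In particular $J<1$.

If $f$ is equivariant of order $s$, then $E_tf=be^{st}$ with $b=E(f\overline{f_0})$. Hence $\Var f\ge|b|^2(1/J-1)$, whereas $Q(f)\le|b|^2\Var\delta$. It follows that
\begin{equation}\label{Lambda}
Q(f)\le(1-\Lambda)\Var f,\qquad\Lambda=\frac L{(1+L)(1-J)} .
\end{equation}
The estimate $\Lambda\ge c_nd_n(a)$ is proved in the Appendix.
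\end{proof}

The next lemma combines averaging over the group, as in the Hunt--Stein theorem, with a differential inequality in the manner of Hodges and Lehmann \cite{HL}.

\begin{lem}\label{red}
Let $0\le\sigma<\sigma'$ and $0<\Lambda_0\le1$. Suppose that $Q(f)\le(1-\Lambda_0)\Var f$ for all equivariant $f$ of order $s$ with $0<\re s\le\sigma'$. Then $\Delta_n(\sigma)\ge\Lambda_0$.
\end{lem}

\begin{proof}
Suppose that $g=g(U,V)$ is nonconstant, has degree at most $\sigma$, and satisfies $\Ls(g)<\Lambda_0$. The function $A(t)=\Var_tg$ is positive and continuous, and $E_tg^2\le Ce^{2\sigma|t|}$. In this proof, constants may depend on $g,n,\sigma,\sigma',\Lambda_0$, but not on $a,T,T'$.

\emph{Step 1: averaging.} Let $0<a\le\sigma'$, and let $f$ be a statistic with $e^{-at}(E_tf^2)^{1/2}\in L^1(dt)\cap L^2(dt)$. Consider the $L^2(P)$-valued function $t\mapsto e^{-at}f(x,z+t)$. Its Fourier transform at $\tau$ is equivariant of order $a+i\tau$. Applying Plancherel's theorem after each of the two projections gives
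\begin{equation}\label{planch}
\int_{\mathbb R}e^{-2at}Q_t(f)\,dt\le(1-\Lambda_0)\int_{\mathbb R}e^{-2at}\Var_tf\,dt .
\end{equation}

\emph{Step 2: cutting along the score.} For $T\in\mathbb R$ put
\[
g_T^+=(g-E_Tg)\one_{\{S_T>1\}},\qquad g_T^-=(g-E_Tg)\one_{\{S_T\le1\}} .
\]
Let $\varepsilon_T(t)$ equal $E_t(g_T^+)^2$ for $t<T$, and $E_t(g_T^-)^2$ for $t\ge T$. Then $\Var_t(g_T^+-\one_{\{t\ge T\}}g)\le\varepsilon_T(t)$. From $dP_t/dP_T\le\exp\{(1-e^{T-t})S_T\}$ we get
\begin{equation}\label{eps}
\varepsilon_T(t)\le\exp(1-e^{T-t})A(T)\quad(t<T),\qquad\varepsilon_T(t)\le eA(T)\quad(t\ge T).
\end{equation}
For $T<T'$ let $f=g_T^+-g_{T'}^+$. By \eqref{eps}, $E_tf^2$ is bounded as $t\to\infty$ and decays faster than any exponential as $t\to-\infty$. So \eqref{planch} applies.

Both $\sqrt{Q_t}$ and $\sqrt{\Var_t}$ are seminorms, and $Q_t\le\Var_t$. Use Minkowski's inequality to replace $f$ with $\one_{\{T\le t<T'\}}g$ on both sides of \eqref{planch}. Since $Q_t(g)\ge(1-\Ls(g))A(t)$ and $\Ls(g)<\Lambda_0$, we obtain
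\begin{equation}\label{local}
\int_T^{T'}e^{-2at}A(t)\,dt\le C\int_{\mathbb R}e^{-2at}(\varepsilon_T+\varepsilon_{T'})\,dt .
\end{equation}
Moreover, by \eqref{eps}, $\int_{\mathbb R}e^{-2at}\varepsilon_T\,dt\le C(1+1/a)e^{-2aT}A(T)$.

\emph{Step 3: exponential growth is impossible.} Let
\[
\alpha=\inf\Big\{a>0:\int_0^\infty e^{-2at}A\,dt<\infty\Big\}\le\sigma,
\]
and suppose $\alpha>0$. For $\alpha/2\le a<\alpha$ the function $I(T)=\int_0^Te^{-2at}A\,dt$ tends to infinity. By \eqref{local} it satisfies $I\le C_0(A(0)+dI/dT)$, with $C_0$ independent of $a$. Eventually $dI/dT\ge I/(2C_0)$, so $e^{-2at}A(t)$ grows at least like $e^{t/(2C_0)}$. Thus $\alpha\ge a+1/(4C_0)$, which fails for $a$ close to $\alpha$. Hence $\alpha=0$.

\emph{Step 4: conclusion.} In \eqref{local} let $T'\to\infty$ along a sequence with $e^{-2aT'}A(T')\to0$, and then let $a\downarrow0$. This gives $\int_T^\infty A\,dt\le C\int_{\mathbb R}\varepsilon_T\,dt$.

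Under $P_t$, the variables $\xi=Ue^t$ and $\eta=Ve^{-t}$ are independent gamma variables with densities at most $1$. For $t\ge T$, the event $S_T\le1$ implies $\eta\le e^{T-t}(1+\xi)$ and $1+U+V\le2e^{|T|}(1+\xi)$. Hence $\varepsilon_T(t)\le Ce^{2\sigma|T|}e^{T-t}$. Use this bound for $t-T>(2\sigma+1)|T|$, and \eqref{eps} elsewhere. The result is
\begin{equation}\label{last}
\int_T^\infty A\,dt\le C\big((1+|T|)A(T)+e^{-|T|}\big).
\end{equation}
In particular $\int_0^\infty A\,dt<\infty$. The same argument for $g(V,U)$ gives $\int_{-\infty}^0A\,dt<\infty$. Therefore $|T|A(T)\to0$ along some sequence $T\to-\infty$. Then \eqref{last} forces $A=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The function $d_n$ is continuous and nonincreasing. So Lemmas~\ref{equi} and~\ref{red}, with $\sigma'\downarrow\sigma$, give the lower bound. For the upper bound, fix a large absolute constant $s_0$. Use \eqref{ex} when $\sigma\le\max\{n^2,s_0\}$, and Theorem~\ref{upper} with $s=\sigma$ otherwise.
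\end{proof}

\section{Two Related Gaussian Problems}\label{related}

The notation in each of the next two proofs is local to that proof.

\begin{thm}\label{normal}
Let $n\ge1$ and $c>0$ be fixed. For a sample of size $n$ from $N(\theta,c^2\theta^2)$, $\theta>0$, there are nonconstant statistics with arbitrarily small loss.
\end{thm}

\begin{proof}
Put $x=(X_1,\dots,X_n)/c$ and $a=(1,\dots,1)/c$. For a positively homogeneous statistic, $\Ls_\theta$ does not depend on $\theta$, so take $\theta=1$. Multiplication by $\exp(-|x|^2/4+a\cdot x/2)$ is, up to a constant, an isometry of $L^2(P_1)$ onto $L^2(\mathbb R^n)$. It maps the likelihood ratio at $\theta=1/t$ to a multiple of
\[
\Psi_t=\exp\{-(t^2/2-1/4)|x|^2+(t-1/2)\,a\cdot x\}.
\]
By analytic continuation, $\Psi_t$ is orthogonal to the image of $\N$ whenever $\re t>0$ and $\re t^2>1/2$.

Let $b=2^{-1/2}-1/2>0$. For $R\to\infty$ put
\[
\varrho=|x|-R,\qquad\varrho^*=\varrho+\frac{\varrho^2}{2R},\qquad\zeta=|a||x|-a\cdot x,\qquad\zeta^*=\frac{R\zeta}{|x|}.
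\]
Then $|\varrho^*|\ge|\varrho|/2$, and $\zeta^*\ge0$ depends only on the direction of $x$. For $t(\eta)=(1/2+(b|a|+i\eta)/R)^{1/2}$, the function $\Psi_{t(\eta)}$ is a multiple of
\[
e^{-i\eta\varrho^*}\exp\Big\{-\frac{b|a|\varrho^2}{2R}-b\zeta+\big(t(\eta)-2^{-1/2}\big)(|a|\varrho-\zeta)\Big\}.
\]
Let $F_R$ be the integral of this expression against a fixed $\chi(\eta)\in C_c^\infty(\mathbb R)$. On the support of $\chi$, the function $t(\eta)-2^{-1/2}$ and its derivatives are $O(1/R)$. So the second factor and each of its $\eta$-derivatives are $O(e^{-b\zeta/2})$. Integration by parts gives $|F_R|\le C_j(1+|\varrho|)^{-j}e^{-b\zeta/2}$ for every $j$. Also $F_R-\widehat\chi(\varrho)e^{-b\zeta^*}\to0$ uniformly for bounded $(\varrho,\zeta^*)$.

Now fix $\zeta_0>0$ and take the homogeneous statistic
\[
g=|x|^{R(R-|a|)/2}\,e^{(1/2-b)\zeta^*}\one_{\{\zeta^*\le\zeta_0\}} .
\]
Its image contains the radial factor $|x|^{R(R-|a|)/2}e^{-|x|^2/4+|a||x|/2}$. The logarithm of this factor is maximal at $|x|=R$. Its second derivative is at most $-1/2$, and tends to $-1$ for bounded $\varrho$. After division by the maximum, the image $G_R$ of $g$ therefore satisfies
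\[
|G_R|\le Ce^{-\varrho^2/4}\one_{\{\zeta^*\le\zeta_0\}},\qquad
G_R-e^{-\varrho^2/2-b\zeta^*}\one_{\{\zeta^*\le\zeta_0\}}\to0\ \text{ uniformly}.
\]

The spherical cap $\{\zeta^*\le u\}$ has measure asymptotic to a constant times $(u/R)^{(n-1)/2}$ for fixed $u>0$. Its measure is at most $C((1+u)/R)^{(n-1)/2}$ for all $u$. The ball $|x|<R/2$ contributes negligibly to the norms of $F_R$ and $G_R$, and outside it $\zeta\ge\zeta^*/2$. In polar coordinates we thus obtain
\[
\frac{\|G_R-F_R\|}{\|G_R\|}\to
\frac{\big\|\big(e^{-\varrho^2/2}\one_{\{u\le\zeta_0\}}-\widehat\chi(\varrho)\big)e^{-bu}\big\|}{\big\|e^{-\varrho^2/2-bu}\one_{\{u\le\zeta_0\}}\big\|}.
\]
The norms on the right are in $L^2(d\varrho\times u^{(n-3)/2}du)$; for $n=1$ the second factor is the point mass at $0$. The limit is arbitrarily small for suitable $\chi$ and $\zeta_0$. Finally, $P_1(|x|>R/2)\to0$, so $(E_1g)^2=o(E_1g^2)$. Apply \eqref{dist}.
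\end{proof}

In the third model, two parameter values already force a gap.

\begin{thm}\label{corr}
Consider a sample of size $n\ge1$ from the bivariate normal law with zero means, unit variances and unknown correlation in $(-1,1)$. For each $\rho\in(0,1)$ there is $c(n,\rho)>0$ such that every nonconstant statistic $g$ satisfies
\[
\max\{\Ls_\rho(g),\Ls_{-\rho}(g)\}\ge c(n,\rho).
\]
\end{thm}

\begin{proof}
Write $P_\pm$ and $\|\cdot\|_\pm$ for the laws and norms at $\pm\rho$. The statistics $U=\sum(X_i+Y_i)^2/4$ and $V=\sum(X_i-Y_i)^2/4$ are sufficient. Under $P_+$ they are independent gamma variables with shape $n/2$ and scales $\alpha=1+\rho$ and $\beta=1-\rho$. Also $dP_+/dP_-=e^{\gamma(U-V)}$ with $\gamma=1/\beta-1/\alpha>0$. Let $M_\pm$ be the space of functions of $(U,V)$ orthogonal to $\N$ in $L^2(P_\pm)$.

\emph{Step 1: $M_+\cap M_-$ consists of constants.} Following Wijsman \cite{W}, note that
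\[
(uv)^{1-n/2}(\partial_u+\partial_v-2\partial_u\partial_v)\chi\in\N\qquad\text{for all }\chi\in C_c^\infty((0,\infty)^2).
\]
Hence $f\in M_+$ satisfies $2f_{uv}=(\alpha/\beta)f_u+(\beta/\alpha)f_v$ in the sense of distributions. For $f\in M_-$ the two coefficients are interchanged. If both equations hold, then $f_u=f_v$, and $f=A+Be^{\lambda(u+v)}$ with $\lambda=(\alpha/\beta+\beta/\alpha)/2>1$. Square integrability forces $B=0$.

\emph{Step 2: $M_+$ is nearly finite-dimensional in $u$.} Put $h_j=\Gamma(j+n/2)/(j!\,\Gamma(n/2))$. The Laguerre polynomials $l_j(U)$ and $\tilde l_i(V)$, orthogonal under $P_+$, can be normalized to have expectations $(\rho'-\rho)^j$ and $(\rho'-\rho)^i$ at correlation $\rho'$. Their squared norms are then $\alpha^{2j}/h_j$ and $\beta^{2i}/h_i$. Since $l_j\tilde l_i-\tilde l_{i+j}\in\N$, the orthonormal coefficients of $f\in M_+$ satisfy
\[
f_{ji}^2=(\beta/\alpha)^{2j}\,\frac{h_jh_i}{h_{i+j}}\,f_{0,i+j}^2 .
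\]
The sequence $h_j$ has $h_0=1$; it is nondecreasing for $n\ge2$ and log-convex for $n=1$. Therefore
\[
\sum_if_{ji}^2\le(\beta/\alpha)^{2j}\max\{1,h_j\}\,\|f\|_+^2 ,
\]
and this bound is summable in $j$. So the unit ball of $M_+$ is uniformly approximated by truncating the degree in $u$. In particular there is $C$ with $\|f\one_{\{U>C\}}\|_+\le\|f\|_+/4$ on $M_+$. The same statements hold for $M_-$ with $V$ in place of $U$.

\emph{Step 3: compactness.} Suppose that both losses tend to zero along a sequence of statistics $g=g(U,V)$, normalized by $E_-g=0$ and $\|g\|_-=1$. By \eqref{dist}, the distance from $g$ to $M_\pm$ is $o(\|g\|_\pm)$. Eventually, then,
\[
\|g\|_+\le2\|g\one_{\{U\le C\}}\|_+\le2e^{\gamma C/2}.
\]

On a square $[0,R]^2$ the two norms are equivalent. By Step 2, for each $\varepsilon>0$ the restricted sequence is eventually within $\varepsilon$ of both $\Pi\otimes L^2$ and $L^2\otimes\Pi$, where $\Pi$ is a finite-dimensional space of polynomials. It is then within $2\varepsilon$ of $\Pi\otimes\Pi$, because the two projections commute. So a subsequence converges strongly on every square, and weakly in both $L^2(P_\pm)$. Its limit lies in $M_+\cap M_-$ and has mean zero under $P_-$. By Step 1, the limit is $0$.

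On the other hand, $\|g\one_{\{V>C\}}\|_-\le1/4+o(1)$ and $\|g\one_{\{V\le C,\,U>R\}}\|_-^2\le e^{-\gamma(R-C)}\|g\|_+^2$. For large $R$, the norm of $g$ on $[0,R]^2$ is thus bounded away from zero, a contradiction.
\end{proof}

This argument gives no explicit value of $c(n,\rho)$, and we do not determine its order in $n$.

\appendix
\section{Proof of the Estimate in Lemma~\ref{equi}}

We keep the notation of Lemma~\ref{equi}. The letters $c$ and $C$ denote positive absolute constants. We must show that $N\ne0$, that $\Lambda\ge c\,d_n(a)$ for all $n$ and $s$, and that $\Lambda\ge(1-o(1))d_n(a)$ as $n\to\infty$, uniformly in $s$.

We use the Brascamp--Lieb inequality \cite{BL}: under a probability density proportional to $e^{-\Upsilon(z)}$, with $\Upsilon_{zz}>0$, a smooth square integrable $F$ satisfies $\Var F\le E(|F_z|^2/\Upsilon_{zz})$. Applied to $e^{sz}$ given $x$, it yields $1-k/(K_0H)\le|s|^2/x$. Since $\kappa K_0$ is the density of $y$,
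\begin{equation}\label{J}
1-J\le|s|^2E(1/x)=\frac{|s|^2\,\Gamma(n-1/2)^2}{2\,\Gamma(n)^2}\le\Big(1+\frac Cn\Big)\frac{|s|^2}{2n}.
\end{equation}

\emph{Step 1: the weights.} Put $q=-H'/H$ and $p=w'/w=2n+q$. Let $E^*$ refer to the density proportional to $e^{\nu z-x\cosh z}$, so that $q=xE^*\cosh z$ and $\nu=xE^*\sinh z$. Then
\begin{equation}\label{q}
q'=q^2-x^2-\nu^2,\qquad x^2/q\le q'\le\min\{q,\ 2(q-\nu)\}.
\end{equation}
The equality is the Bessel equation. For the lower bound, $q^2-\nu^2=x^2E^*e^z\,E^*e^{-z}\ge x^2(1+\mu_2)$, and $\mu_2\ge1/q$ by the Cram\'er--Rao inequality. Next, $q'=q-\Var^*(x\cosh z)\le q$. Finally,
\[
x^\nu H=2^{\nu-1}\int_0^\infty v^{\nu-1}e^{-v-x^2/(4v)}dv
\]
is log-convex in $x^2$. So $(q-\nu)/x^2$ decreases, which is the last inequality.

By \eqref{q}, both $p$ and $q$ increase, and
\[
(x^2+\nu^2)^{1/2}\le q\le1+(x^2+\nu^2)^{1/2},\qquad r\le q\le r+2 .
\]
We also claim that
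\begin{equation}\label{mu}
\mu_2\le1/r,\qquad\mu'=-\nu/\lambda\quad\text{with}\quad q\le\lambda\le q+1/2 .
\end{equation}
Put $b=E^*(1/\cosh z)$. The Brascamp--Lieb inequality gives $\mu_2\le b/x$, which suffices if $\nu\le1$. Integration by parts gives $xE^*\tanh z\ge(\nu-1)b$. Together with $(E^*\tanh z)^2+b^2\le1$, this yields $b/x\le1/r$ for $\nu>1$.

For the second claim, note that $\mu=\partial_\nu\log K_\nu$. Differentiating the Bessel equation in $\nu$ gives $(H^2\mu')'=2\nu H^2$, so $\lambda=H^2/(2\int_y^\infty H^2)$. The bounds on $\lambda$ follow by integrating $-(H^2)'=2qH^2$ and $-(H^2/(2q+1))'\le H^2$ over $(y,\infty)$.

The iterated integrals satisfy
\begin{equation}\label{int}
\psi^{[1]}\le\frac\psi{p-1},\qquad w^{[j+1]}\le\frac{w^{[j]}}{2n+\nu},\qquad
\frac w{p^2}\le w^{[2]}\le\Big(1+\frac Cn\Big)\frac w{p^2}.
\end{equation}
The middle bound and the lower bound on $w^{[2]}$ hold because $p$ increases and $p\ge2n+\nu$. Since $q'\le q\le p-2$,
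\[
\Big(\frac w{p-1}\Big)'\ge w,\qquad\Big(\frac w{(p-1)(p-2)}\Big)'\ge\frac w{p-1}.
\]
As $r$ increases, the first of these gives the bound on $\psi^{[1]}$. Together with the middle bound, they give $w^{[2]}\le w/((p-1)\max\{p-2,2\})$, and hence the last bound.

\emph{Step 2: two identities.} Put $j=\im(\overline KK')$ and $\Xi=x^2+a^2-\tau^2$. The Bessel equation gives
\[
j=-\nu\tau\int_y^\infty k,\qquad k''/2=|K'|^2+\Xi k,\qquad(|K'|^2)'=\Xi k'+2\nu\tau j .
\]
For $F=\psi$, $w$ or $w^{[2]}$, integration by parts yields the energy and virial identities
\begin{equation}\label{vir}
\int F|K'|^2=\int(F''/2-\Xi F)k=\int\big(\Xi F+2x^2F^{[1]}+2\nu^2\tau^2F^{[2]}\big)k .
\end{equation}

\emph{Step 3: bounds on $B$ and $N$.} Write $\av F=J^{-1}\int Fwk$, an expectation under a probability measure. We have $\overline D=2\psi K'+\psi'K+2i\nu\tau\psi^{[1]}K$, so
\[
|D|^2/\psi=4\psi|K'|^2+2\psi'k'+\big(\psi'^2+4\nu^2\tau^2(\psi^{[1]})^2\big)k/\psi+8\nu\tau\psi^{[1]}j .
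\]
Evaluate the integral of the first term by the average of the two expressions in \eqref{vir}. This gives
\[
\int\frac{|D|^2}\psi=\int\Big(4x^2\psi^{[1]}-\psi(\log\psi)''+4\nu^2\tau^2\Big[\frac{(\psi^{[1]})^2}\psi-\psi^{[2]}\Big]\Big)k .
\]
Here $(\log\psi)''\ge q'\ge x^2/q$, since $\log r$ is convex in $y$. Thus $\psi$ is log-convex, and so is $\psi^{[2]}(y)=\int_0^\infty u\psi(y-u)\,du$. The square bracket is therefore nonpositive. By \eqref{mu} and \eqref{int},
\begin{equation}\label{B}
\frac BJ\le\av{x^2r\Big(\frac4{p-1}-\frac1q\Big)}\le3\av{x^2}.
\end{equation}

For $N$, move the operator defining $D$ to the other factor:
\begin{align*}
N&=\int\psi^{[1]}\big(2sk-(\mu'k)'-2i\mu'j\big)=-\nu\int(\psi/\lambda-\psi^{[1]})k+2i\tau\int Tk,\\
T&=\big(\psi-\nu^2\psi^{[1]}/\lambda\big)^{[1]} .
\end{align*}
By \eqref{mu} and \eqref{int},
\begin{equation}\label{ReN}
\frac{|\re N|}J\ge\Big(2n-\frac32\Big)\nu\av{\frac r{(q+1/2)p}}>0 .
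\end{equation}
Also $T'\ge\Theta$, where $\Theta=\psi\,\big(1-\nu^2/(q(p-1))\big)>0$. By \eqref{q},
\[
\frac{\Theta'}\Theta\le1+p+\frac{2\nu^2q'}{q(q^2-\nu^2)}\le p+3 .
\]
As $p$ increases, $T\ge\Theta/(p+3)$. Hence
\begin{equation}\label{ImN}
\frac{|\im N|}J\ge2|\tau|\av{\frac rq\cdot\frac{q(p-1)-\nu^2}{(p+1)^2}}.
\end{equation}

\emph{Step 4: the size of $x$.} Equating the two expressions in \eqref{vir} gives
\[
\int\big(F''-\nu^2F+4\tau^2(F-\nu^2F^{[2]})\big)k=4\int x^2(F+F^{[1]})k .
\]
Put $Y=\av{1-\nu^2/p^2}$ and $Y_0=1-\nu^2/(2n+\nu)^2$, so that $Y\ge Y_0$. First take $F=w$. Since $w''/w-\nu^2=4n^2+4nq+x^2+2q'$, we get from \eqref{q} and \eqref{int}
\begin{equation}\label{v1}
3\av{x^2}\le4n^2+(4n+2)\av q+4\tau^2Y .
\end{equation}
With $q\le1+\nu+x$, this implies
\begin{equation}\label{v1b}
\av{x^2}\le C(n^2+n\nu+\tau^2Y),\qquad\av p\le C(n+|s|).
\end{equation}
Next take $F=w^{[2]}$. By \eqref{int}, the term containing $\tau^2$ is nonnegative, and
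\begin{equation}\label{v2}
(4+C/n)\av{x^2/p^2}\ge Y_0 .
\end{equation}

\emph{Step 5: the order of $\Lambda$.} Suppose first that $\nu\le2n$, so $Y_0\ge3/4$. We have $x\le p$. By \eqref{v2}, \eqref{v1b} and Markov's inequality, the event $\{x\ge cp,\ p\le C(n+|s|)\}$ has probability at least $c$. Since $r\ge x$ and $q(p-1)-\nu^2\ge x^2$, the bounds \eqref{ReN} and \eqref{ImN} give
\[
|\re N|/J\ge cn\nu/(n+|s|),\qquad|\im N|/J\ge c|\tau| .
\]
Use the first if $|\tau|\le\nu$ and the second otherwise, to get $|N|/J\ge c|s|$. By \eqref{B} and \eqref{v1b}, $L\ge c|s|^2/(n^2+|s|^2)$. Then \eqref{Lambda}, \eqref{J} and $1-J\le1$ yield
\begin{equation}\label{c1}
\Lambda\ge c\,\frac{n+|s|^2}{n^2+|s|^2}\ge\frac cn\qquad(\nu\le2n).
\end{equation}

Suppose next that $\nu\ge2n$. Then $r/q\ge1/3$ and $Y\ge n/\nu$. Moreover,
\begin{equation}\label{ratio}
\frac{q(p-1)-\nu^2}{p^2-\nu^2}=\frac{q^2-\nu^2+(2n-1)q}{q^2-\nu^2+4n(q+n)}\ge\frac{(2n-1)q}{4n(q+n)}\ge\frac16 .
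\end{equation}
So $|\im N|/J\ge c|\tau|Y$. By \eqref{ReN}, \eqref{v1b} and Jensen's inequality, $|\re N|/J\ge cn\nu/|s|$. Treating $|\tau|\le\nu$ and $|\tau|>\nu$ separately gives $|N|^2/J^2\ge c(n^2+\tau^2Y^2)$. Since $B/J\le C(n\nu+\tau^2Y)$, we obtain $L\ge c\min\{n/\nu,Y\}$. Hence
\begin{equation}\label{c2}
\Lambda\ge cn/\nu\qquad(\nu\ge2n).
\end{equation}
In both cases $\Lambda\ge c\,d_n(a)$.

\emph{Step 6: the constant.} Suppose that $\Lambda\le(1-\varepsilon)d_n(a)$ along a sequence $(n,s)$ with $n\to\infty$, for some $\varepsilon>0$. Then $\Lambda\le1/n$. By \eqref{c1} and \eqref{c2}, we may pass to a subsequence on which either $|s|^2=O(n)$ or $\nu\ge c'n^2$ for some $c'>0$.

In the first case put $\xi=x/(2n)$. By \eqref{v1}, $3\av{\xi^2}\le1+2\av\xi+o(1)$, so $\av{\xi^2}\le1+o(1)$. Since $x^2/p^2\le\xi^2/(1+\xi)^2\le\xi/4$, \eqref{v2} gives $\av\xi\ge1-o(1)$. Thus $\av{(\xi-1)^2}\to0$, and $r/(2n)$, $q/(2n)$, $p/(4n)$ all tend to $1$ in probability. Now \eqref{B}--\eqref{ImN} give
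\[
|\re N|/J\ge(1-o(1))a,\qquad|\im N|/J\ge(1-o(1))|\tau|,\qquad B/J\le(1+o(1))4n^2 .
\]
So $L\ge(1-o(1))|s|^2/(4n^2)$, and \eqref{J} yields $\Lambda\ge(1-o(1))/(2n)$.

In the second case $r/q\to1$ uniformly, $Y\ge(1-o(1))4n/\nu$, and the ratio in \eqref{ratio} is at least $1/2-o(1)$. Use $q\le1+\nu+x^2/(2\nu)$ in \eqref{v1}. Then
\[
|\im N|/J\ge(1-o(1))|\tau|Y,\qquad B/J\le(1+o(1))(4n\nu+4\tau^2Y).
\]
If $\tau^2Y/(n\nu)\to\infty$, it follows that $L\ge(1-o(1))Y/4$. Otherwise this ratio is bounded along a subsequence. There $\av{x^2}=O(n\nu)$ and $\av p=(1+o(1))\nu$, so \eqref{ReN} and Jensen's inequality give $|\re N|/J\ge(1-o(1))2n$. Hence
\[
L\ge(1-o(1))\,\frac{4n^2+\tau^2Y^2}{4n\nu+4\tau^2Y}\ge(1-o(1))\min\Big\{\frac n\nu,\frac Y4\Big\}.
\]
Either way $\Lambda\ge L/(1+L)\ge(1-o(1))\,n/(2a)$.

Both cases contradict the choice of the sequence. We may therefore take $c_n=\min\{1,\inf_s\Lambda/d_n(a)\}$.\qed

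\end{document}
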